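# QUERY BOUNDS FOR APPROACHING FULL INFORMATION IN ROBUST OPTIMIZATION WITH CONTINUOUS RECOURSE

Claude

*Autonomous unpublished manuscript*

ABSTRACT. We ask how many parameters must be queried, in one batch, for a robust linear problem with information discovery and continuous recourse to reach the worst-case cost available under full information. The problem has $m$ uncertain constraints. Each is scaled to have total deviation at most one and may be violated by $\varepsilon$. For budgeted uncertainty with budget $\Gamma\ge1$, fixed $m\ge2$ and small $\varepsilon$, we prove that the worst-case answer is $\Theta(\Gamma\varepsilon^{-m})$. The upper bound does not depend on the number of parameters, variables or deterministic constraints, and a version of it holds for every downward monotone polytope in the unit cube. If deviations can only tighten the constraints, the answer for budgeted uncertainty drops to $\Gamma\varepsilon^{-(m-1)}$, up to logarithmic factors. It is $\Theta(\Gamma/\varepsilon)$ for separable allocation problems in which deviations at most double the nominal loads.

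*2020 Mathematics Subject Classification.* 90C17, 90C47, 90C05.

*Key words and phrases.* robust optimization, information discovery, query complexity, budgeted uncertainty.

## 1. INTRODUCTION

Two-stage robust optimization assumes that all uncertain parameters are observed before the recourse is chosen. Decision-dependent information discovery (DDID) drops this assumption. The decision maker selects some parameters, learns their values, and must then protect her recourse against the others. Since observations are costly, she would like to know how many she needs in order to do almost as well as if she had made them all.

We study this question in the model of Karabas et al. (2026), with a limit of $q$ queries:

$$z_q:=\inf_{x\in\mathcal X,\ S\subseteq[n],\,|S|\le q}\ \ \sup_{\mu\in\Xi}\ \ \inf_{y\in\mathcal Y_0(S,x,\mu)}c^\top y.\tag{DDID}$$

Here, $\Xi\subseteq[0,1]^n$ is a non-empty polytope that is downward monotone, i.e., $0\le\xi'\le\xi\in\Xi$ implies $\xi'\in\Xi$. Our main example is the budgeted set $\Xi_\Gamma:=\{\xi\in[0,1]^n:\|\xi\|_1\le\Gamma\}$ of Bertsimas and Sim (2004), for which we always assume $\Gamma\ge1$. The scenarios consistent with the answers form the set $\Xi(S,\mu):=\{\xi\in\Xi:\xi_j=\mu_j\text{ for each }j\in S\}$. The recourse decisions that are feasible up to a tolerance $\varepsilon$ are

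$$\mathcal Y_\varepsilon(S,x,\mu):=\{y\in Y(x): g_i(x,y,\xi)\le\varepsilon\text{ for each }i\in[m],\ \xi\in\Xi(S,\mu)\}.$$

The set $Y(x)$ is described by any number of deterministic linear constraints in $(x,y)$. The $m$ uncertain constraints are given by

$$g_i(x,y,\xi):=a_i(x,y)+d_i(x,y)^\top\xi,$$

where $a_i$ and $d_i$ are affine. An uncertain objective counts as one of these constraints. Querying all parameters gives the two-stage problem

$$z^*:=\inf_{x\in\mathcal X}\ \sup_{\xi\in\Xi}\ \inf\{c^\top y: y\in Y(x),\ g(x,y,\xi)\le0\}.\tag{TS}$$

We call $S$ *$\varepsilon$-sufficient* if there is an $x\in\mathcal X$ such that, for each $\mu\in\Xi$, some $y\in\mathcal Y_\varepsilon(S,x,\mu)$ satisfies $c^\top y\le z^*$. Our subject is the smallest cardinality $q^*(\varepsilon)$ of such a set. To give $\varepsilon$ a meaning, we scale the constraints so that $\|d_i(x,y)\|_1\le1$; see Assumption 1.

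DDID is due to Vayanos et al. (2026). Exact algorithms for cost uncertainty were given by Omer et al. (2024) and Paradiso et al. (2025), and Chen et al. (2026) proved NP-completeness already for selecting two items. These works take the admissible queries as given. The result closest to ours is Theorem 3 of Karabas et al. (2026), which builds on Marandi and den Hertog (2018). It states that discovery has no value when a single constraint is uncertain, so that $q^*(0)=0$ if $m=1$. Their experiments show that this fails for $m=2$. For $m\ge2$, we know of no earlier general bound other than $q^*(\varepsilon)\le n$.

Related questions have been studied in other models. Blum et al. (2014), Maehara and Yamaguchi (2017) and Dughmi et al. (2022) approximate the omniscient optimum of stochastic packing problems with few queries, using the randomness of the data. Bennouna et al. (2026) characterize the observations that determine the optimal solutions of a linear program for every cost vector in a given set. Our benchmark is instead the worst-case value, and our uncertainty lies in the constraints. Within robust optimization, Kurtz (2024) bounds the number of policies needed in $K$-adaptability, and Lu and Sturt (2022) bound the number of nonzero coefficients of optimal linear decision rules for a class of problems with box uncertainty.

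**Contributions.** Table 1 summarizes our results for $\Xi_\Gamma$. We call an instance *monotone* if $d_i(x,y)\ge0$ for all $i\in[m]$, $x\in\mathcal X$ and $y\in Y(x)$.

TABLE 1. Worst-case value of $q^*(\varepsilon)$ over scaled instances of all dimensions, for fixed $m\ge2$ and small $\varepsilon$.

| Instances | Upper bound | Lower bound |
|---|---|---|
| General | $O(\Gamma\varepsilon^{-m})$ | $\Omega(\Gamma\varepsilon^{-m})$ |
| Monotone | $O(\Gamma\varepsilon^{-(m-1)}\log\frac1\varepsilon)$ | $\Omega(\Gamma(\varepsilon\log^6\frac1\varepsilon)^{-(m-1)})$ |
| Allocation (Section 5.3) | $O(\Gamma/\varepsilon)$ | $\Omega(\Gamma/\varepsilon)$ |

After the preliminaries of Section 2, we prove the first two upper bounds in Section 3. The general one is algorithmic: the queries are obtained from one static robust problem, followed by linear programs. Section 4 contains the corresponding lower bounds. For $\Gamma\ge m-1$ and small $\varepsilon$, both bounds in the first row have the form $\Gamma(C/\varepsilon)^m$ with absolute constants $C$, so the exponential dependence on $m$ is unavoidable.

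In Section 5, we trade the violation for cost. Under a Slater condition, the gap $z_q-z^*$ is $O((\Gamma/q)^{1/m})$, and this rate is optimal for $m\ge2$. We then treat the knapsack and facility location problems of Karabas et al. (2026). We have not tried to optimize constants.

**Notation.** We write $[n]:=\{1,\dots,n\}$ and $[s]^+:=\max\{s,0\}$. The unit simplex of $\mathbb R^k$ is $\Delta_k$, the all-ones vector is $\mathbf 1$, and $\mathbf 1_T$ is the indicator vector of $T$. From now on, $\varepsilon\in(0,1]$. Constants hidden in the query bounds depend on $m$ only.

## 2. BASIC PROPERTIES

In this section, we reduce the search for a sufficient set to problems with a single uncertain constraint. We repeatedly use the minimax theorem: minimum and maximum can be exchanged for a continuous convex–concave function on a product of non-empty compact convex sets (Sion 1958).

**Assumption 1.** *The sets $\mathcal X$ and $\mathcal Z:=\{(x,y):x\in\mathcal X,\ y\in Y(x)\}$ are compact, and (TS) is feasible. Moreover, $\|d_i(x,y)\|_1\le1$ holds for all $i\in[m]$ and $(x,y)\in\mathcal Z$.*

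The last condition can always be met by scaling. It means that violations are measured relative to the largest total deviation of a constraint. Under Assumption 1, Problem (TS) has an optimal solution $x^*$ (Karabas et al. 2026, Theorem 2).

### 2.1. Aggregating the constraints

For $x\in\mathcal X$ and $\tau\in\mathbb R$, a *plan* is an element $\sigma=(y,u)$ of the polytope

$$P(x,\tau):=\{(y,u)\in Y(x)\times[-1,1]^m: a(x,y)\le u,\ c^\top y\le\tau\}.$$

We set $G_i(\sigma,\xi):=u_i+d_i(x,y)^\top\xi$, so that $g_i\le G_i$ and $|G_i|\le2$. For $\lambda\in\mathbb R^m_{\ge0}$, we define

$$F_S(\sigma,\lambda):=\max\Big\{\sum_{i=1}^m\lambda_iG_i(\sigma,\xi^i):\ \xi^1,\dots,\xi^m\in\Xi\text{ coincide on }S\Big\}.$$

This function describes what queries achieve. Each constraint has its own worst-case scenario, and queries force these scenarios to agree. Clearly, $F_S$ does not increase when $S$ grows. It is positively homogeneous in $\lambda$, and

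$$|F_S(\sigma,\lambda)-F_S(\sigma,\lambda')|\le2\|\lambda-\lambda'\|_1.\tag{1}$$

The next two lemmas treat one aggregated constraint at a time, as in the approachability argument of Blackwell (1956). The first is essentially the single-constraint theorem of Karabas et al. (2026).

**Lemma 1.** *Let Assumption 1 hold. For each $\lambda\in\Delta_m$, there is a plan $\sigma\in P(x^*,z^*)$ such that $\lambda^\top G(\sigma,\xi)\le0$ for each $\xi\in\Xi$.*

*Proof.* Given $\xi\in\Xi$, take $y\in Y(x^*)$ with $g(x^*,y,\xi)\le0$ and $c^\top y\le z^*$. Setting $u_i:=-d_i(x^*,y)^\top\xi$ gives a plan with $G(\sigma,\xi)=0$. Hence, $\max_\xi\min_\sigma\lambda^\top G(\sigma,\xi)\le0$. The function is affine in each argument, so the minimax theorem applies. $\square$

**Lemma 2.** *Let Assumption 1 hold, and let $x\in\mathcal X$ and $\tau\le z^*$. Suppose that, for each $\lambda\in\Delta_m$, some $\sigma\in P(x,\tau)$ satisfies $F_S(\sigma,\lambda)\le\varepsilon$. Then, $S$ is $\varepsilon$-sufficient, with first-stage decision $x$.*

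*Proof.* Fix $\mu\in\Xi$ and let $\psi_i(\sigma):=\max_{\xi\in\Xi(S,\mu)}G_i(\sigma,\xi)$. These functions are convex and continuous, and $\lambda^\top\psi(\sigma)\le F_S(\sigma,\lambda)$. Thus, $\max_\lambda\min_\sigma\lambda^\top\psi(\sigma)\le\varepsilon$. The minimax theorem yields a plan $\sigma=(y,u)$ with $\psi_i(\sigma)\le\varepsilon$ for all $i$. It follows that $y\in\mathcal Y_\varepsilon(S,x,\mu)$ and $c^\top y\le z^*$. $\square$

We discretize the multipliers as follows. For $\eta\in(0,1]$, let $M:=\lceil k/\eta\rceil$ and $\Lambda_k(\eta):=\Delta_k\cap\frac1M\mathbb Z^k$. By rounding, each point of $\Delta_k$ lies within $\ell_1$-distance $\eta$ of this grid. The inequality $\binom ab\le(ea/b)^b$ gives

$$|\Lambda_k(\eta)|=\binom{M+k-1}{k-1}\le(11/\eta)^{k-1}.\tag{2}$$

### 2.2. Cubes in the uncertainty set

The uncertainty set enters our general bounds through the dimension of the largest coordinate cube of side $t\in(0,1]$ that it contains, namely

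$$\kappa(t):=\max\{|T|:T\subseteq[n],\ t\mathbf 1_T\in\Xi\}.$$

For $\Xi_\Gamma$, we have $\kappa(t)=\min\{n,\lfloor\Gamma/t\rfloor\}$.

**Lemma 3.** *Let $d\in\mathbb R^n$ with $\|d\|_1\le1$, and let $t\in(0,1]$. By solving a linear program, one can find $H\subseteq[n]$ such that $|H|\le2\kappa(t)$ and $\sum_{j\notin H}|d_j|\xi_j\le2t$ for each $\xi\in\Xi$.*

*Proof.* Consider the problem

$$\min_{w\in[0,1]^n}\Big\{\|w\|_1:\ \sum_j(1-w_j)|d_j|\xi_j\le t\text{ for each }\xi\in\Xi\Big\},\tag{3}$$

which is a linear program after dualization. For a fixed $\xi\in\Xi$, the set $T:=\{j:\xi_j>t\}$ has at most $\kappa(t)$ elements by downward monotonicity, and $w=\mathbf 1_T$ satisfies the constraint associated with $\xi$. The minimax theorem on $\{w\in[0,1]^n:\|w\|_1\le\kappa(t)\}\times\Xi$ then shows that the value of (3) is at most $\kappa(t)$. It remains to take $H:=\{j:w_j\ge1/2\}$ for an optimal $w$. $\square$

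## 3. UPPER BOUNDS

### 3.1. General instances

We prepare one plan for each multiplier in $\Lambda:=\Lambda_m(\varepsilon/4)$ by solving

$$\min_{x\in\mathcal X,\,\tau,\,(\sigma^\lambda)}\left\{\tau\ \middle|\ \begin{array}{ll}\sigma^\lambda=(y^\lambda,u^\lambda)\in P(x,\tau)&\text{for each }\lambda\in\Lambda,\\ \lambda^\top G(\sigma^\lambda,\xi)\le0&\text{for each }\lambda\in\Lambda,\ \xi\in\Xi\end{array}\right\}.\tag{AGG}$$

This is a static robust problem, whose uncertain constraints become linear after dualization. We then query the parameters to which these plans are most exposed.

**Theorem 1.** *Let Assumption 1 hold. Then,*

$$q^*(\varepsilon)\le2m\,\kappa(\varepsilon/4)\,(44/\varepsilon)^{m-1},$$

*which is at most $\Gamma(88/\varepsilon)^m$ for $\Xi=\Xi_\Gamma$. An $\varepsilon$-sufficient set within this bound, and its first-stage decision, can be found by solving (AGG) and $m|\Lambda|$ linear programs.*

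*Proof.* By Lemma 1 and compactness, (AGG) has an optimal solution with $\tau\le z^*$. Apply Lemma 3 with $t=\varepsilon/4$ to each vector $d_i(x,y^\lambda)$, and let $S$ be the union of the resulting sets. The bound on $|S|$ follows from (2).

Let $\xi^1,\dots,\xi^m\in\Xi$ coincide on $S$. Let $\bar\xi$ take their common values on $S$ and vanish elsewhere, so that $\bar\xi\in\Xi$. For $\lambda\in\Lambda$, we obtain

$$\sum_i\lambda_iG_i(\sigma^\lambda,\xi^i)\le\lambda^\top G(\sigma^\lambda,\bar\xi)+\varepsilon/2\le\varepsilon/2.$$

Hence, $F_S(\sigma^\lambda,\lambda)\le\varepsilon/2$. Each $\lambda'\in\Delta_m$ is within distance $\varepsilon/4$ of some $\lambda\in\Lambda$, and (1) gives $F_S(\sigma^\lambda,\lambda')\le\varepsilon$. We conclude by Lemma 2. $\square$

If $m$ is fixed, $\mathcal X$ is a polytope and the data are rational, the running time is polynomial in the input size and $1/\varepsilon$. In particular, (TS) does not have to be solved.

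### 3.2. Monotone instances

We now save one power of $1/\varepsilon$ for monotone instances. The reason is a trade-off: a plan that needs many queries is only weakly exposed, and so remains useful over a long range of multipliers.

**Lemma 4.** *Let Assumption 1 hold for a monotone instance with $\Xi=\Xi_\Gamma$. Let $\lambda\in\Delta_m$ and $\eta\in(0,1]$. Then, there are $\sigma\in P(x^*,z^*)$, $\rho\in[\eta,1]$, $\beta\in\mathbb R$ and $H\subseteq[n]$ with $|H|\le m\Gamma/\rho$ such that*

$$F_H(\sigma,\lambda+s\lambda_1e_1)\le\eta+s\beta+[s]^+\rho\quad\text{for each }s\ge-1,\tag{4}$$

*where $e_1$ is the first unit vector.*

*Proof.* Take $\sigma=(y,u)$ from Lemma 1. Let $d_{ij}\ge0$ be the entries of $d_i(x^*,y)$ and let $\bar d_j:=\sum_i\lambda_id_{ij}$. Dualizing the maximization over $\Xi_\Gamma$ gives $\pi_0\ge0$ with

$$\lambda^\top u+\Gamma\pi_0+\sum_j[\bar d_j-\pi_0]^+\le0.$$

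Since $\lambda^\top u\ge-1$, we have $\Gamma\pi_0\le1$. Set $\pi:=\max\{\pi_0,\eta/\Gamma\}$, $\rho:=\Gamma\pi$ and $H:=\{j:\bar d_j>\pi/m\}$. Then, $\rho\in[\eta,1]$. Moreover, $\sum_j\bar d_j\le1$ implies $|H|\le m/\pi=m\Gamma/\rho$.

Next, we move the exposure in excess of $\pi$ to the constant term. Let

$$d'_{ij}:=\frac{\pi\,d_{ij}}{\max\{\pi,\bar d_j\}},\qquad u'_i:=u_i+\sum_j(d_{ij}-d'_{ij}).$$

Because $0\le d'_{ij}\le d_{ij}$ and $\xi\le\mathbf 1$, we have $G_i(\sigma,\xi)\le u'_i+d_i'^\top\xi$ on $\Xi$. Furthermore,

$$\lambda^\top u'=\lambda^\top u+\sum_j[\bar d_j-\pi]^+\le-\Gamma\pi_0\le\eta-\rho.$$

Let $\xi^1,\dots,\xi^m\in\Xi$ coincide on $H$, and let $b$ be their common sum over $H$. We have $\sum_i\lambda_id'_{ij}\le\pi$ for $j\in H$, and $\lambda_id'_{ij}\le\pi/m$ for $j\notin H$. Therefore,

$$\sum_i\lambda_id_i'^\top\xi^i\le\pi b+m\cdot\frac\pi m(\Gamma-b)=\rho.$$

All terms of this sum are nonnegative, so the first one lies in $[0,\rho]$. Multiplying $\lambda_1$ by $1+s$ now gives (4) with $\beta:=\lambda_1u'_1$. $\square$

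**Theorem 2.** *Let Assumption 1 hold for a monotone instance with $\Xi=\Xi_\Gamma$ and $m\ge2$. Then,*

$$q^*(\varepsilon)\le m\Gamma\,(88/\varepsilon)^{m-1}\log_2(32/\varepsilon).$$

*Proof.* Let $\eta:=\varepsilon/8$. We first fix $\nu\in\Lambda_{m-1}(\eta)$ and treat the multipliers $\lambda(t):=(t,\nu)/(1+t)$ with $t\in[\eta,1]$.

Start from $t_0:=\eta$. While $t_k\le1$, apply Lemma 4 at $\lambda(t_k)$ to obtain $\sigma_k,\rho_k,\beta_k,H_k$, and set

$$t_{k+1}:=\begin{cases}t_k(1+\eta/\rho_k)&\text{if }\beta_k\le0,\\ t_k(1+\eta)&\text{if }\beta_k>0.\end{cases}$$

Each ratio $t_{k+1}/t_k$ lies in $[1+\eta,2]$, so the process stops at some $t_{\bar k}\in(1,2]$. For $t=(1+s)t_k$, we have

$$\lambda(t)=\frac{1+t_k}{1+t}\big(\lambda(t_k)+s\lambda_1(t_k)e_1\big).$$

The leading factor is at most $1$ if $s\ge0$, and at most $2$ if $-1\le s\le0$. By homogeneity, $F_{H_k}(\sigma_k,\lambda(t))\le2\eta$ thus holds in the following cases:

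- $\beta_k\le0$ and $t\in[t_k,t_{k+1}]$, by (4);
- $\beta_k>0$ and $t\in[0,t_k]$, by (4);
- $\beta_k>0$ and $t\in[t_k,t_{k+1}]$, by (4) at $s=0$, (1) and $\lambda_1(t_k)\le1/2$.

Let $k^*$ be the last index with $\beta_k>0$, or $k^*:=0$ if there is none. The indices $k^*\le k<\bar k$ then cover all of $[\eta,1]$, and we discard the others. We have $|H_{k^*}|\le m\Gamma/\eta$. For $k>k^*$, the inequality $v\le\log_2(1+v)$ on $[0,1]$ gives

$$|H_k|\le\frac{m\Gamma}\eta\cdot\frac\eta{\rho_k}\le\frac{m\Gamma}\eta\log_2\frac{t_{k+1}}{t_k}.$$

The sum telescopes, so the retained sets contain at most $(m\Gamma/\eta)\log_2(4/\eta)$ parameters in total.

We repeat this for each $\nu\in\Lambda_{m-1}(\eta)$, and then again with constraints $1$ and $2$ exchanged. Let $S$ be the union of all retained sets. By (2), $|S|$ satisfies the claimed bound.

Finally, let $\lambda\in\Delta_m$. Up to the exchange, $\lambda_1\le1/2$, so $\lambda=(t,\nu')/(1+t)$ with $t\in[0,1]$ and $\nu'\in\Delta_{m-1}$. Rounding $\nu'$ to the grid and replacing $t$ by $\max\{t,\eta\}$ moves $\lambda$ by at most $3\eta$. By (1), some plan satisfies $F_S(\sigma,\lambda)\le2\eta+6\eta=\varepsilon$, and Lemma 2 applies. $\square$

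## 4. LOWER BOUNDS

Theorem 1 spends about $\Gamma/\varepsilon$ queries on each of about $\varepsilon^{-(m-1)}$ plans. We now construct instances in which these queries cannot be shared. The recourse decisions are split into groups, each with an address and with private parameters. The adversary uses part of its budget to announce an address, which makes all other groups useless. It announces an address whose private parameters are mostly unqueried.

### 4.1. A family of instances

We first describe how to obtain feasible instances and how to show that a set is not sufficient.

**Lemma 5.** *For each $\lambda\in\Lambda_m(\varepsilon)$, let $h^\lambda:\mathbb R^n\to\mathbb R^m$ be affine with $\|\nabla h_i^\lambda\|_1\le1$ for all $i$. Suppose that $\|h^\lambda(\xi)\|_\infty\le1$ and $\lambda^\top h^\lambda(\xi)\le0$ for each $\xi\in\Xi$. Consider the instance without first-stage variables in which $c=0$, $Y$ is the unit simplex indexed by $\Lambda_m(\varepsilon)$, and*

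$$g(y,\xi):=\sum_\lambda y_\lambda h^\lambda(\xi)-\varepsilon\mathbf 1.$$

*Then, Assumption 1 holds. Moreover, $S$ is not $\varepsilon$-sufficient if there are $\bar\lambda\in\Delta_m$ and $\xi^1,\dots,\xi^m\in\Xi$ coinciding on $S$ such that $\sum_i\bar\lambda_ih_i^\lambda(\xi^i)>2\varepsilon$ for each $\lambda\in\Lambda_m(\varepsilon)$.*

*Proof.* In Assumption 1, only feasibility needs a proof. Fix $\xi\in\Xi$. For $\lambda'\in\Delta_m$ and a nearest grid point $\lambda$, we have $\lambda'^\top h^\lambda(\xi)\le\|\lambda'-\lambda\|_1\le\varepsilon$. Hence, $\max_{\lambda'}\min_y\lambda'^\top g(y,\xi)\le0$, and the minimax theorem gives $y\in Y$ with $g(y,\xi)\le0$.

Under the last hypothesis, each $y\in Y$ satisfies $\sum_i\bar\lambda_ig_i(y,\xi^i)>\varepsilon$. Thus, $\mathcal Y_\varepsilon$ is empty for $\mu=\xi^1$. $\square$

Addresses are compared through inner products. We need two ways to do so. The first uses the standard dyadic decomposition, with geometric weights that avoid any logarithmic loss. The second is a form of the fingerprinting technique from communication complexity; see Kushilevitz and Nisan (1997).

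**Lemma 6.** *Let $B\ge1$ be an integer and $L:=\lceil\log_2(B+1)\rceil$. For each of the following two lists of properties, there are vectors $\varphi_k\in\mathbb R^D$ and $\omega_l\in\mathbb R^D_{\ge0}$, indexed by $k,l\in\{0,\dots,B\}$, that have these properties and satisfy $\varphi_l^\top\omega_l=0$:*

*(i) $D\le8B$, $\ \|\varphi_k\|_1\le1$, $\ \|\omega_l\|_1\le1$, and $(l-k)\,\varphi_k^\top\omega_l\ge\sqrt{|l-k|}/400$;*

*(ii) $D\le32L^5$, $\ \|\varphi_k\|_\infty\le1$, $\ \|\omega_l\|_1=1$, and $(l-k)\,\varphi_k^\top\omega_l\ge|l-k|/(2L)$.*

*Proof.* Entries that are not specified are zero.

(i) The coordinates are the triples $(s,h,\pm)$ with $0\le s<L$ and $0\le h<2^{L-s}$. There are fewer than $2^{L+2}\le8B$ of them. Let $\gamma_s:=\frac17(\frac67)^s$, so that $\sum_s\gamma_s\le1$. The vector $\varphi_k$ has entry $\pm\gamma_s/2$ at $(s,\lfloor k/2^s\rfloor,\pm)$. The vector $\omega_l$ has entry $\gamma_s/4$ at $(s,h,\pm)$ whenever $\pm(\lfloor l/2^s\rfloor-h)\in\{1,2\}$. The norm bounds follow.

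Level $s$ contributes $\operatorname{sign}(l-k)\gamma_s^2/8$ to $\varphi_k^\top\omega_l$ if $\lfloor l/2^s\rfloor$ and $\lfloor k/2^s\rfloor$ differ by one or two, and it contributes zero otherwise. For $k\ne l$, the first case occurs at $s=\lfloor\log_2|l-k|\rfloor$. At this level,

$$\frac{\gamma_s^2}8=\frac{(36/49)^s}{392}\ge\frac{2^{-s/2}}{392}\ge\frac1{400\sqrt{|l-k|}}.$$

(ii) Choose a prime $p\in[2L^2,4L^2]$. Let $k^{(1)},\dots,k^{(L)}$ be the binary digits of $k$, most significant first, and let $h_s(k,z):=\sum_{t<s}k^{(t)}z^t$ for $z\in\mathbb F_p$. The coordinates are the tuples $(s,z,h,b)\in[L]\times\mathbb F_p^2\times\{0,1\}$, so $D\le32L^5$. The vector $\omega_l$ has entry $1/(Lp)$ at each $(s,z,h_s(l,z),l^{(s)})$. The vector $\varphi_k$ has entry $b-k^{(s)}$ at each $(s,z,h_s(k,z),b)$. Then,

$$\varphi_k^\top\omega_l=\frac1L\sum_{s=1}^L\big(l^{(s)}-k^{(s)}\big)\,\frac{|\{z:h_s(k,z)=h_s(l,z)\}|}p.$$

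This vanishes for $k=l$. Otherwise, the first differing digit contributes $\operatorname{sign}(l-k)$ to the sum. For each later $s$, the polynomial $h_s(k,\cdot)-h_s(l,\cdot)$ is nonzero and has degree less than $L$. The later terms therefore have total absolute value at most $L^2/p\le1/2$. $\square$

We now give the construction common to both lower bounds. Let $r:=m-1\ge1$, let $N\ge1$ be an integer, and let $B:=3rN$. Take vectors from either part of Lemma 6, and a non-empty set of *addresses* $\mathcal A\subseteq\{N,\dots,2N-1\}^r$. On $\mathbb Z^r$, we use the metric

$$\operatorname{dist}(k,l):=\sum_{i=1}^r\sqrt{|k_i-l_i|}.$$

For $\lambda\in\Delta_m$, let $k(\lambda):=(\lfloor B\lambda_i\rfloor)_{i\in[r]}$, and let $l(\lambda)$ be an address nearest to $k(\lambda)$. Conversely, an address $l$ defines $\lambda^l\in\Delta_m$ by $\lambda_i^l:=(l_i+\frac12)/B$ for $i\in[r]$. Note that $\lambda^l_m\in[\frac13,\frac23]$.

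The uncertainty enters through linear maps $\zeta^i:\mathbb R^n\to\mathbb R^D$ for $i\in[r]$, and $\chi_l^\pm:\mathbb R^n\to\mathbb R$ for $l\in\mathcal A$, which we specify later. We set $v_m^\lambda:=0$ and

$$v_i^\lambda(\xi):=\varphi_{k_i(\lambda)}^\top\zeta^i(\xi)+\chi^+_{l(\lambda)}(\xi)-\chi^-_{l(\lambda)}(\xi)\quad(i\in[r]),\qquad f^\lambda:=v^\lambda-(\lambda^\top v^\lambda)\mathbf 1.$$

By construction, $\lambda^\top f^\lambda$ vanishes identically.

**Lemma 7.** *Let $l\in\mathcal A$ and $\alpha,\beta\ge0$. Let $\xi^+,\xi^-\in\mathbb R^n$ satisfy $\zeta^i(\xi^\pm)=\alpha\omega_{l_i}$ for $i\in[r]$ and $\chi_l^+(\xi^+)=\chi_l^-(\xi^-)=\beta$. Suppose that all other values of the maps $\chi$ at $\xi^+$ and $\xi^-$ are zero. Then, for $\lambda\in\Delta_m$ and $k=k(\lambda)$,*

$$E(\lambda):=\sum_{i=1}^r\lambda_i^lf_i^\lambda(\xi^+)+\lambda_m^lf_m^\lambda(\xi^-)\ \ge\ \frac\alpha{2B}\sum_{i=1}^r(l_i-k_i)\varphi_{k_i}^\top\omega_{l_i}+\begin{cases}\beta/3&\text{if }l(\lambda)=l,\\0&\text{otherwise.}\end{cases}$$

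*Proof.* The maps $\zeta^i$ take the same values at $\xi^+$ and $\xi^-$. Their contribution to $E(\lambda)$ is therefore

$$\alpha\sum_{i=1}^r(\lambda_i^l-\lambda_i)\,\varphi_{k_i}^\top\omega_{l_i}.$$

Terms with $k_i=l_i$ vanish. In the other terms, $B(\lambda_i^l-\lambda_i)$ is within $1/2$ of the nonzero integer $l_i-k_i$, so it has the same sign and at least half the absolute value. As $\varphi_{k_i}^\top\omega_{l_i}$ also has this sign, we obtain the first part of the bound.

The maps $\chi$ contribute only if $l(\lambda)=l$. In that case, they add $\lambda_m\beta$ to $f_i^\lambda(\xi^+)$ for $i\in[r]$, and $(1-\lambda_m)\beta$ to $f_m^\lambda(\xi^-)$. Their contribution is $\beta\big((1-\lambda_m^l)\lambda_m+\lambda_m^l(1-\lambda_m)\big)\ge\beta/3$. $\square$

### 4.2. General instances

We call $\Xi$ *symmetric* if it is invariant under permutations of the coordinates.

**Theorem 3.** *Let $\Xi$ be symmetric, let $m\ge2$, and let $\theta\in(0,1]$ satisfy $\kappa(\theta)\ge m-1$. Let $N$ and $K$ be positive integers with*

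$$N\le\frac\theta{40000\,\varepsilon},\qquad K\le\kappa(200\varepsilon),\qquad 24m^2N+2KN^{m-1}\le n.$$

*Then, some instance with uncertainty set $\Xi$ and $m$ uncertain constraints satisfies Assumption 1 and has $q^*(\varepsilon)\ge\frac K2(N/37)^{m-1}$.*

*Proof.* We use Lemma 6(i). Let $\mathcal A$ be a maximal subset of $\{N,\dots,2N-1\}^r$ with pairwise distances at least $2r$. We bound its size by the usual Gilbert–Varshamov argument. Since $\int_0^\infty e^{-\sqrt z}\,dz=2$, a ball of radius $2r$ contains at most

$$e^{2r}\Big(\sum_{z\in\mathbb Z}e^{-\sqrt{|z|}}\Big)^r\le(5e^2)^r\le37^r$$

points. By maximality, $|\mathcal A|\ge(N/37)^r$.

We reserve $r$ blocks of $D$ parameters and, for each $l\in\mathcal A$, two sets $J_l^+$ and $J_l^-$ of $K$ parameters. The bound on $n$ allows all of these to be disjoint. Let $\zeta^i(\xi)$ be the $i$-th block of $\xi$, and let $\chi_l^\pm(\xi):=\frac1{2K}\sum_{j\in J_l^\pm}\xi_j$. Then, $\|\nabla v_i^\lambda\|_1\le2$ and $\|\nabla f_i^\lambda\|_1\le4$. Hence, the linear maps $h^\lambda:=f^\lambda/4$ define an instance as in Lemma 5.

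Let $|S|<K|\mathcal A|/2$. There is an address $l$ such that both $J_l^+\setminus S$ and $J_l^-\setminus S$ have at least $K/2$ elements. Let $\bar\mu$ have blocks $\theta\omega_{l_1},\dots,\theta\omega_{l_r}$ and vanish elsewhere. It is a convex combination of vectors $\theta\mathbf 1_T$, where $T$ has at most one element in each block. Symmetry and $\kappa(\theta)\ge r$ thus give $\bar\mu\in\Xi$.

Let $\bar\xi^\pm$ spread a total mass of $100\varepsilon K$ evenly over $J_l^\pm\setminus S$. It has at most $K$ nonzero entries, each at most $200\varepsilon$, so $\bar\xi^\pm\in\Xi$. The scenarios $\xi^\pm:=(\bar\mu+\bar\xi^\pm)/2$ therefore belong to $\Xi$. They coincide on $S$ and satisfy the hypotheses of Lemma 7 with $\alpha=\theta/2$ and $\beta=25\varepsilon$.

If $l(\lambda)=l$, we obtain $E(\lambda)\ge25\varepsilon/3>8\varepsilon$. Otherwise, the triangle inequality gives $2r\le\operatorname{dist}(l,l(\lambda))\le2\operatorname{dist}(l,k(\lambda))$, so that

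$$E(\lambda)\ge\frac\theta{4B}\cdot\frac{\operatorname{dist}(l,k(\lambda))}{400}\ge\frac\theta{4800N}>8\varepsilon.$$

Lemma 5, with $\bar\lambda=\lambda^l$, $\xi^1=\dots=\xi^r=\xi^+$ and $\xi^m=\xi^-$, shows that $S$ is not $\varepsilon$-sufficient. $\square$

Let $Q(m,\Gamma,\varepsilon)$ be the largest value of $q^*(\varepsilon)$ over all instances, in any dimension, that have $m$ uncertain constraints, have uncertainty set $\Xi_\Gamma$, and satisfy Assumption 1.

**Corollary 1.** *Let $m\ge2$, $\theta:=\min\{1,\Gamma/(m-1)\}$ and $\varepsilon\le\theta/40000$. Then,*

$$\theta^{m-1}\,\Gamma\,(10^{-7}/\varepsilon)^m\ \le\ Q(m,\Gamma,\varepsilon)\ \le\ \Gamma\,(88/\varepsilon)^m.$$

*Proof.* The upper bound is Theorem 1. For the lower bound, apply Theorem 3 with $n$ large, $K=\lfloor\Gamma/(200\varepsilon)\rfloor\ge\Gamma/(400\varepsilon)$ and $N=\lfloor\theta/(40000\varepsilon)\rfloor\ge\theta/(80000\varepsilon)$. $\square$

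**Remark 1.** *Fix $m\ge2$ and a family of symmetric uncertainty sets. Under Assumption 1, $q^*(\varepsilon)$ is bounded over this family for each $\varepsilon$ if and only if $\kappa(t)$ is bounded over it for each $t$. One direction is Theorem 1. For the other, apply Theorem 3 with $\theta=t$, $\varepsilon=t/40000$, $N=1$ and $K=\min\{\kappa(t),\lfloor n/2\rfloor-12m^2\}$. In particular, there is no dimension-free bound for the box $[0,1]^n$.*

### 4.3. Monotone instances

To make the construction monotone, we add the budget spent by the adversary to every constraint. This increases the total deviation in proportion to $D$, which is why we need the low-dimensional vectors of Lemma 6(ii).

**Theorem 4.** *Let $m\ge2$ and $N\ge1$ be integers, let $L:=\lceil\log_2(3(m-1)N+1)\rceil$, and suppose that $20000\,m^3L^6N\varepsilon\le1$. Then, some monotone instance with uncertainty set $\Xi_\Gamma$ and $m$ uncertain constraints satisfies Assumption 1 and has $q^*(\varepsilon)\ge\Gamma N^{m-1}/2$. For fixed $m$ and small $\varepsilon$, one can take $N=\Omega(1/(\varepsilon\log^6\frac1\varepsilon))$.*

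*Proof.* We use Lemma 6(ii), with $\mathcal A:=\{N,\dots,2N-1\}^r$ and $K:=\lceil\Gamma\rceil\le2\Gamma$. Each component of each $\zeta^i$, and each $\chi_l^\pm$, receives its own set $J$ of $K$ parameters and is defined as $\frac1\Gamma\sum_{j\in J}\xi_j$. Let

$$\Sigma^\lambda:=\sum_{i=1}^r\mathbf 1^\top\zeta^i+\chi^+_{l(\lambda)}+\chi^-_{l(\lambda)},\qquad h^\lambda:=\frac{f^\lambda+(\Sigma^\lambda-1)\mathbf 1}R,\qquad R:=136\,rL^5.$$

On $\Xi_\Gamma$, we have $0\le\Sigma^\lambda\le1$ and hence $\lambda^\top h^\lambda\le0$.

The function $f_i^\lambda$ is a combination of the $rD+2$ summands of $\Sigma^\lambda$ with coefficients in $[-1,1]$. Indeed, the coefficient of a component of $\zeta^{i'}$ is an entry of $\varphi_{k_{i'}(\lambda)}$ multiplied by $1-\lambda_{i'}$ or $-\lambda_{i'}$. The coefficient of $\chi^\pm_{l(\lambda)}$ has absolute value $\lambda_m$ or $1-\lambda_m$. The coefficients in $f_i^\lambda+\Sigma^\lambda$ thus lie in $[0,2]$. It follows that $\nabla h_i^\lambda\ge0$, that $|h_i^\lambda|\le1$ on $\Xi_\Gamma$, and that $\|\nabla h_i^\lambda\|_1\le4(rD+2)/R\le1$. Lemma 5 therefore gives a monotone instance.

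Let $|S|<KN^r/2$, and choose an address $l$ whose two private sets each have at least $K/2$ unqueried elements. Set $\beta:=1/(8rLB)$ and $\alpha:=(1-\beta)/r$. We realize the values required by Lemma 7 by spreading mass evenly within each set $J$, using only the unqueried elements of the private sets. All entries are at most $\max\{\alpha,2\beta\}\le1$, and the total mass is $(r\alpha+\beta)\Gamma=\Gamma$. Hence, $\xi^+$ and $\xi^-$ belong to $\Xi_\Gamma$, and they coincide on $S$.

If $l(\lambda)=l$, then $\Sigma^\lambda(\xi^\pm)=1$ and $E(\lambda)\ge\beta/3$. Otherwise, $\Sigma^\lambda(\xi^\pm)=1-\beta$ and $k(\lambda)\ne l$, so that

$$E(\lambda)-\beta\ge\frac\alpha{4LB}-\beta=\beta(1-2\beta)\ge\beta/3.$$

In both cases,

$$\sum_{i=1}^r\lambda_i^lh_i^\lambda(\xi^+)+\lambda_m^lh_m^\lambda(\xi^-)\ge\frac\beta{3R}=\frac1{9792\,r^3L^6N}>2\varepsilon.$$

By Lemma 5, $S$ is not $\varepsilon$-sufficient. $\square$

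## 5. APPLICATIONS

### 5.1. Exact feasibility

If a strictly feasible static decision exists, the violation can be converted into cost.

**Corollary 2.** *Let Assumption 1 hold with $\Xi=\Xi_\Gamma$. Suppose that $\hat y\in Y(x^*)$ satisfies $g(x^*,\hat y,\xi)\le-s\mathbf 1$ for some $s>0$ and each $\xi\in\Xi$. Then, for $q\ge88^m\Gamma$,*

$$z_q-z^*\le88\,\frac{c^\top\hat y-z^*}s\,(\Gamma/q)^{1/m}.$$

*Conversely, for all $m\ge2$ and $q\ge\Gamma$, there is such an instance with $s=1$, $c^\top\hat y-z^*=2$ and $z_q-z^*\ge10^{-8}\theta(\Gamma/q)^{1/m}$, where $\theta$ is as in Corollary 1.*

*Proof.* Let $\varepsilon:=88(\Gamma/q)^{1/m}$. By Lemma 1, the proof of Theorem 1 remains valid with $x=x^*$ fixed in (AGG). Replacing each resulting recourse decision $y$ by $(sy+\varepsilon\hat y)/(s+\varepsilon)$ removes the violation. Since $c^\top\hat y\ge z^*$, the cost is at most $z^*+\varepsilon(c^\top\hat y-z^*)/s$.

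For the converse, let $\varepsilon:=10^{-8}\theta(\Gamma/q)^{1/m}$. The instance behind Corollary 1 has $q^*(\varepsilon)>q$. We add a variable $y_0\in[0,2]$ and minimize it subject to $g_i-y_0\le0$ for all $i$. Then, $z^*=0$ and $z_q\ge\varepsilon$. Any decision with $y_0=2$ can serve as $\hat y$. $\square$

### 5.2. Fractional knapsack

In the knapsack problem of Karabas et al. (2026, Section 4.1), item $j$ has profit $p_j(\xi)=\bar p_j-\hat p_j\xi_j$ and weight $s_j(\xi)=\bar s_j+\hat s_j\xi_j$, where $\xi\in\Xi_\Gamma$. The capacity is $C>0$. Let $V>0$ be the profit guaranteed under full information.

**Corollary 3.** *Suppose that $0\le\hat s\le\bar s$ and $0\le\hat p\le\bar p/2$. Then, querying at most $176\,(\Gamma/\varepsilon)\log_2(32/\varepsilon)$ items guarantees a profit of at least $(1-2\varepsilon)V$ without exceeding the capacity.*

*Proof.* Take $c=0$, $Y:=\{y\in[0,1]^n:\bar s^\top y\le C,\ \bar p^\top y\le2V\}$, $g_1:=s(\xi)^\top y/C-1$ and $g_2:=1-p(\xi)^\top y/V$. This instance is monotone, and $\|d_i\|_1\le1$ on $Y$. Problem (TS) is feasible, because a packing with $\bar p^\top y>2V$ can be scaled down to $\bar p^\top y=2V$ and still earns at least $V$. We apply Theorem 2 and divide the resulting packings by $1+\varepsilon$. $\square$

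### 5.3. Facility location

The exponential dependence on $m$ disappears when each parameter affects its own block of decisions and all constraints are capacities. An *allocation instance* has no first-stage variables, $c=0$, $\Xi=\Xi_\Gamma$, $Y=Y_1\times\dots\times Y_n$, and

$$g_i(y,\xi)=\sum_{j=1}^n(1+\delta_{ij}\xi_j)\,\ell_{ij}(y_j)-1.$$

Here, $\delta_{ij}\in[0,1]$, and the load $\ell_{ij}$ is affine and nonnegative on the polytope $Y_j$. For these instances, $\varepsilon$ is relative to the capacity, and we do not impose the scaling of Assumption 1.

**Proposition 1.** *For an allocation instance such that (TS) is feasible, $q^*(\varepsilon)\le m(m+1)\lceil\Gamma\rceil/\varepsilon$.*

*Proof.* Let $y^0$ be feasible for $\xi=0$, let $t:=\varepsilon/((m+1)\lceil\Gamma\rceil)$, and let $S:=\{j:\max_i\ell_{ij}(y_j^0)>t\}$. Then, $|S|\le m/t$.

Given $\mu\in\Xi$, let $\bar\mu$ agree with $\mu$ on $S$ and vanish elsewhere, and let $y$ be feasible for $\bar\mu$. Let $R_i$ consist of the $\lceil\Gamma\rceil$ indices outside $S$ with largest $\ell_{ij}(y_j)$, or of all indices outside $S$ if there are fewer. We replace $y_j$ by $y_j^0$ for each $j\in R:=\bigcup_iR_i$.

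For $\xi\in\Xi(S,\mu)$, the choice of $R_i$ gives

$$\sum_{j\notin S\cup R}\delta_{ij}\xi_j\ell_{ij}(y_j)\le\sum_{j\in R_i}\ell_{ij}(y_j).$$

Hence, the blocks outside $R$ load resource $i$ by at most the load of $y$ under $\bar\mu$, which is at most $1$. The blocks in $R$ add at most $(m\lceil\Gamma\rceil+\Gamma)t\le\varepsilon$. $\square$

Consider the facility location problem of Karabas et al. (2026, Section 4.2), with positive data and with demand deviations at most the nominal demands. Fix an optimal solution of (TS), and suppose that it opens $k$ facilities. Their capacity constraints, together with the bound on transportation cost implied by $z^*$, form an allocation instance with $m=k+1$. Thus, querying at most $(k+1)(k+2)\lceil\Gamma\rceil/\varepsilon$ customers suffices to keep the cost within a factor $1+\varepsilon$ of $z^*$ and the loads within a factor $1+\varepsilon$ of the capacities.

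The next example shows that the order $\Gamma/\varepsilon$ in Proposition 1 is needed.

**Example 1.** *Let $m=2$ and let $K>\Gamma$ be an integer. Each resource carries $K$ blocks of its own, with constant load $1/(2K)$ and $\delta_{ij}=1$. One further block has no deviation and may split a load of $1-\Gamma/(2K)$ freely between the resources. In each scenario, the residual capacities are nonnegative and sum to at least $1-\Gamma/(2K)$, so (TS) is feasible.*

*If $|S|\le K-\Gamma$ and $\mu=0$, each resource must be protected against the whole budget. The two worst-case loads then sum to $2+\Gamma/(2K)$. Hence, $q^*(\varepsilon)>K-\Gamma$ whenever $K<\Gamma/(4\varepsilon)$. Adding unused resources gives the same bound for $m>2$.*

## 6. CONCLUSION

We have bounded the number of queries that bring a robust linear problem with continuous recourse within a tolerance $\varepsilon$ of full information. For budgeted uncertainty and a fixed number $m\ge2$ of scaled uncertain constraints, the worst-case exponent of $1/\varepsilon$ is $m$ in general, $m-1$ for monotone instances, and $1$ for allocation instances.

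Our bounds for monotone instances differ by a power of $\log(1/\varepsilon)$, and we do not know whether the quadratic dependence on $m$ in Proposition 1 is necessary. Our lower bounds also rely on all queries being chosen at once. Determining the corresponding exponents for a fixed number of query rounds is a natural next step.
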